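\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{microtype,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{itemsep=2pt,topsep=4pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{Spherical Convex Hull Membership:\\
A Short Proof of the Accelerated Bound for the Hybrid Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Given $n$ unit vectors in $\mathbb{R}^m$, Kalantari's hybrid algorithm
either separates them from the origin or finds a point of their convex
hull within distance $\varepsilon$ of it, in
$O(mn\sqrt{\log n}/\varepsilon)$ arithmetic operations. The hybrid
interleaves the Spherical Triangle Algorithm (STA), Wolfe minimum-norm
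correction (WMC), and the Nemirovski weighted-pivot method (NWP).
We give a shorter, self-contained proof of this theorem, for the same
iterates and with a slightly smaller step count. The NWP estimate is
the sum of three instances of one Taylor bound. The cost of WMC follows
from two explicit formulas for barycentric coordinates, with no matrix
factorization and no linear system. A single invariant then counts the
steps of the hybrid.
\end{abstract}

\section{Introduction}
Let $v_1,\ldots,v_n$ be unit vectors in $\mathbb{R}^m$, with $n\geq2$.
Denote by $S$ the set of these vectors, by $V$ the matrix having them as
columns, and by $\Delta_n$ the set of probability vectors in
$\mathbb{R}^n$. Fix $\varepsilon\in(0,1)$. To solve the spherical convex
hull membership problem to accuracy $\varepsilon$ is to produce one of
two certificates. An \emph{approximate point} is a vector $Vx$ of
Euclidean norm at most $\varepsilon$, given with its weights
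$x\in\Delta_n$. A \emph{strict separator} is a vector $z$ whose scores
$v_i^Tz$ are all positive; it proves that $0\notin\conv(S)$.

STA \cite{Kalantari2015,KalantariZhang2022} finds a certificate in
$O(\varepsilon^{-2})$ steps. Kalantari \cite{Kalantari2026} showed that
this order is attained. He then combined STA with Wolfe's corrections
\cite{Wolfe1976} and a form of Mirror-Prox \cite{Nemirovski2004}, and
proved that the resulting hybrid needs only
$O(mn\sqrt{\log n}/\varepsilon)$ operations on every input
\cite[Theorem~6.2]{Kalantari2026}.

We reprove every assertion of that theorem in Theorem~\ref{thm:hybrid}.
The original proof, the only one we know, rests on two general tools.
For NWP it derives the cocoercivity inequality of smooth convex
functions. For WMC it invokes the updating of a QR factorization under
insertion and deletion of columns, applied to a lifted least-squares
problem. Our proof uses Taylor's formula in one variable and orthogonal
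projection, and imports nothing else. The largest change concerns WMC.
We store the barycentric coordinate \emph{functions} of the active
simplex, so that the coefficients Wolfe's method asks for are simply
their constant terms.

\paragraph{Relation to earlier work.}
The hybrid, the NWP recurrence and its potential are taken from
\cite{Kalantari2026}. Iteration bounds of order $\sqrt{\log n}$ over the
margin or the tolerance were known before for other recurrences
\cite{SoheiliPena2012,Yu2014,Ji2021}; see \cite{Wang2023} for a unified
regret analysis and \cite{Sakabe2026} for general unbounded convex
functions. The potential is a mechanical energy. Diakonikolas and Jordan
\cite[Proposition~2.1]{DiakonikolasJordan2021} use its conservation in
continuous time to bound an averaged gradient, and its decrease under
other discretizations is proved in \cite{Jin2018} and
\cite[Lemma~5]{Wang2026}. Comparing a lower and an upper Taylor bound at
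an auxiliary point is the textbook device behind cocoercivity
\cite[Lemma~2.29]{GarrigosGower2023}. Section~\ref{sec:nwp} applies it
directly to one update, which shortens the original argument while
keeping its potential. The formulas of Section~\ref{sec:wmc} are affine
versions of the classical rules for adding or removing a column in a
pseudoinverse \cite{Greville1960,Fletcher1969}. Charging deletions to
insertions is standard for Wolfe's method and is also done in
\cite{Kalantari2026}.

\paragraph{Cost model and outline.}
As in \cite{Kalantari2026}, arithmetic is exact, and a scalar
exponential or logarithm counts as one operation. A \emph{full product}
is a multiplication of a vector by $V$ or $V^T$. We make no claim about
floating-point stability. Section~\ref{sec:sta} recalls the STA step,
Section~\ref{sec:nwp} treats NWP, and Section~\ref{sec:hybrid} treats
WMC and the hybrid. Section~\ref{sec:conclusions} compares the two proofs.

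\section{STA: geometry and progress}
\label{sec:sta}
Let $p=Vx$ with $x\in\Delta_n$ and $\norm p>\varepsilon$. STA selects a
\emph{pivot} $v\in S$ of least score $p^Tv$. A positive least score makes
$p$ a strict separator. Otherwise an \emph{STA step} moves to the
shortest vector of the segment $[p,v]$,
\[
 p^+=(1-t)p+tv,\qquad t=\frac{p^T(p-v)}{\norm{p-v}^2}\in(0,1),
\]
and changes $x$ accordingly. All we shall need is that
$\norm{p^+}\leq\norm p$, and that a step costs one full product and
$O(m+n)$ further operations.

\paragraph{Conditional progress.}
Although it is not used below, the conditional rate of
\cite[Theorem~3.2]{Kalantari2026} also has a quick proof. Put
$\delta=\norm p$ and $s=-p^Tv/\delta\geq0$. The triangle $0,p,v$ has area
$\frac12\delta\sqrt{1-s^2}$, base $\norm{p-v}\geq1$ and height
$\norm{p^+}$. So $\norm{p^+}\leq\delta\sqrt{1-s^2}$, and
$1/\norm{p^+}\geq1/\delta+s^2/(2\delta)$ unless $p^+=0$. If $s^2/\delta$
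averages at least $\gamma$ over $N$ steps from $p_0$, summing gives
$\norm{p_N}\leq(\norm{p_0}^{-1}+\gamma N/2)^{-1}$.

\section{The weighted-pivot method}
\label{sec:nwp}

\subsection{Algorithm}
Associate with $z\in\mathbb{R}^m$ a number, a probability vector and a
point of $\conv(S)$:
\[
 F(z)=\log\sum_{i=1}^ne^{-v_i^Tz},\qquad
 w_i(z)=e^{-v_i^Tz-F(z)},\qquad b(z)=Vw(z).
\]
NWP starts from $z_0=r_0=0$ and $c_0=0$. One \emph{update} is
\begin{equation}\label{eq:nwp}
 z_{k+1}=z_k+r_k+b(z_k),\qquad
 r_{k+1}=r_k+b(z_k+r_k),\qquad
 c_{k+1}=c_k+w(z_k+r_k).
\end{equation}
After $k\geq1$ updates, $c_k/k\in\Delta_n$ and $r_k/k=V(c_k/k)$. The
method halts if $r_k/k$ is an approximate point or $z_k$ is a strict
separator. An update takes four full products, two for each value of
$b$, and $O(m+n)$ further operations. The scores $V^Tz_k$ serve both for
the separation test and for computing $b(z_k)$.

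\subsection{Convergence and complexity}
The following bounds are Jensen's inequality and Hoeffding's lemma
\cite{Hoeffding1963} for the weights $w(z)$.

\begin{lemma}\label{lem:taylor}
For all $z,h\in\mathbb{R}^m$,
\[
 0\leq F(z+h)-F(z)+b(z)^Th\leq\tfrac12\norm h^2.
\]
\end{lemma}
\begin{proof}
Let $\varphi(t)=F(z+th)$. Then $\varphi'(0)=-b(z)^Th$, so by Taylor's
formula the middle expression is $\frac12\varphi''(t)$ for some $t$.
Now $\varphi''(t)$ is the variance of the numbers $v_i^Th$ under the
weights $w(z+th)$, and $|v_i^Th|\leq\norm h$.
\end{proof}

\begin{theorem}[Termination of NWP]\label{thm:nwp}
On every input, NWP halts after at most
$L=\lceil\sqrt{2\log n}/\varepsilon\rceil$ updates.
\end{theorem}
\begin{proof}
Consider one update and omit the index $k$. Put $u=z+r$, $b=b(z)$ and
$q=b(u)$, so that $(z,r)$ becomes $(u+b,r+q)$. We go from $z$ to $u+b$ by
way of $y=z+b-q$ and $u$. Lemma~\ref{lem:taylor} gives
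\begin{align}
 F(y)-F(z)&\leq\tfrac12\norm q^2-\tfrac12\norm b^2
   &&\text{(upper bound at $z$, $h=b-q$)},\label{eq:one}\\
 F(u)-F(y)&\leq q^Tb-\norm q^2-q^Tr
   &&\text{(lower bound at $u$, $h=b-q-r$)},\label{eq:two}\\
 F(u+b)-F(u)&\leq\tfrac12\norm b^2-q^Tb
   &&\text{(upper bound at $u$, $h=b$)}.\label{eq:three}
\end{align}
The right sides add up to $\frac12\norm r^2-\frac12\norm{r+q}^2$. Hence
$F(z_k)+\frac12\norm{r_k}^2$ stays at or below its initial value
$\log n$, and for every $i$,
\[
 v_i^Tz_k\geq-F(z_k)\geq\tfrac12\norm{r_k}^2-\log n.
\]
If $\norm{r_L}>L\varepsilon$, the last expression is positive at $k=L$,
and $z_L$ is a strict separator. Otherwise $r_L/L$ is an approximate point.
\end{proof}

\section{The hybrid of STA, WMC, and NWP}
\label{sec:hybrid}

\subsection{WMC in barycentric coordinates}
\label{sec:wmc}
WMC keeps a set of \emph{active} points $v_j$, $j\in I$, with convex
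weights $\lambda_j$. Let $H$ be their affine hull and $\pi$ the
orthogonal projection onto $H$. Between scans the active set is a
\emph{corral}: it is affinely independent, all weights are positive, and
the \emph{corral point} $a=\sum_j\lambda_jv_j$ equals $\pi(0)$. The first
corral is a single input point. A \emph{scan} is one major cycle of
Wolfe's method \cite{Wolfe1976}, with Betke's initialization
\cite{Betke2004}:
\begin{enumerate}
\item Halt if $a$ is an approximate point or a strict separator.
      Otherwise take an index $\ell$ of least score; thus $a\ne0$ and
      $a^Tv_\ell\leq0$.
\item Insert $\ell$ into $I$, and let $\lambda$ represent the shortest
      vector of $[a,v_\ell]$.
\item Find the barycentric coordinates $\alpha$ of $\pi(0)$ for the
      present active set; this is an \emph{affine solve}. If
      $\alpha\geq0$, set $\lambda=\alpha$, delete the indices of weight
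      zero, and finish. If not, move $\lambda$ to the last nonnegative
      vector on the segment from $\lambda$ to $\alpha$, delete an index
      $j$ with $\lambda_j=0>\alpha_j$, and repeat Step~3.
\end{enumerate}

\begin{lemma}[Cost of WMC]\label{lem:wmc}
A scan that does not halt ends with a corral. The first $J$ scans take at
most $2J$ affine solves, $O(J)$ full products, $O(Jmn)$ operations and
$O(mn)$ storage.
\end{lemma}
\begin{proof}
In Step~1 we have $a^Ty=\norm a^2>0$ for all $y\in H$, so
$v_\ell\notin H$. The active points therefore stay affinely independent.
Only points of weight zero leave, so $I$ is never empty, and $J$ scans
make at most $J$ insertions and at most $J$ deletions. Each affine solve
ends a scan or causes a deletion, so there are at most $2J$ of them. The
last solve of a scan represents $\pi(0)$ with nonnegative weights, and
removing the zero weights leaves a corral.

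For $y\in\mathbb{R}^m$, let $\beta_j(y)$, $j\in I$, be the barycentric
coordinates of $\pi(y)$. Then $\beta_j(y)=\alpha_j+g_j^Ty$ is the unique
affine function such that
\begin{equation}\label{eq:bary}
 \beta_j(v_j)=1,\qquad
 \beta_j(v_i)=0\quad(i\in I,\ i\ne j),\qquad
 g_j\text{ is parallel to }H.
\end{equation}
Indeed, the first two conditions fix it on $H$, and the third says that
$\beta_j=\beta_j\circ\pi$. We store the pairs $(\alpha_j,g_j)$, beginning
with $(1,0)$ for the single initial point. An affine solve then consists
of reading off the $\alpha_j$.

To insert $\ell$, compute $o=\pi(v_\ell)=\sum_j\beta_j(v_\ell)v_j$ and set
\begin{equation}\label{eq:insert}
 \beta_\ell(y)=\frac{(v_\ell-o)^T(y-o)}{\norm{v_\ell-o}^2},\qquad
 \beta_j\leftarrow\beta_j-\beta_j(v_\ell)\,\beta_\ell\quad(j\ne\ell).
\end{equation}
The function $\beta_\ell$ is $0$ on the old hull and $1$ at $v_\ell$, and
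its gradient is parallel to the new hull. So \eqref{eq:bary} is preserved.

To delete $\ell$, note that $g_\ell\ne0$ because $|I|\geq2$, and set
\begin{equation}\label{eq:delete}
 \beta_j\leftarrow\beta_j-\frac{g_j^Tg_\ell}{\norm{g_\ell}^2}\,\beta_\ell
 \quad(j\ne\ell).
\end{equation}
The values at the remaining points do not change. The new gradients are
parallel to $H$ and orthogonal to $g_\ell$, hence parallel to the new
hull $\{y\in H:\beta_\ell(y)=0\}$. Again \eqref{eq:bary} is preserved.

Since $|I|\leq n$, the stored pairs occupy $O(mn)$ space, and
\eqref{eq:insert} and \eqref{eq:delete} each cost $O(mn)$ operations.
Moving $\lambda$ costs $O(n)$ per solve. The rest of a scan, including
forming $a$, $V^Ta$ and $o$, takes $O(mn)$ operations and at most three
full products.
\end{proof}

Because $\alpha$ is unique, these scans produce the same points as the QR
implementation in \cite{Kalantari2026}.

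\subsection{Combining the three methods}
Let $B\geq1$ be an integer. The hybrid of \cite{Kalantari2026} keeps a
main point $p=Vx$, started at any $x\in\Delta_n$ and always stored with
its weights. It also keeps a corral, started at the first STA pivot, and
an NWP state, started at zero. Neither of these is ever reset. The run
halts as soon as $\norm p\leq\varepsilon$ or one of the three methods
finds a certificate. Until then it repeats this cycle:
\begin{enumerate}
\item Set $d_0=\norm p$ and apply $B$ STA steps to $p$.
\item If $1/\norm p<1/d_0+B$, run up to $B$ scans, moving $p$ to the
      corral point whenever that point is shorter. Break off once this
      phase has reduced $\norm p$ by a factor of at least two.
\item If still $1/\norm p<1/d_0+B$, run the next $B$ NWP updates. After
      each, move $p$ to $r_k/k$ if
      $\norm{r_k/k}\leq\max\{\varepsilon,\norm p/2\}$.
\end{enumerate}

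\begin{theorem}[Complexity of the hybrid]\label{thm:hybrid}
On every input the hybrid halts with an approximate point or a strict
separator. Its numbers $K$ of NWP updates and $N$ of STA steps satisfy
\[
 K\leq L=\left\lceil\frac{\sqrt{2\log n}}{\varepsilon}\right\rceil,
 \qquad N<\frac1\varepsilon+K+B-1.
\]
It makes at most $N$ scans and $2N$ affine solves. For fixed $B$ it uses
$O(\sqrt{\log n}/\varepsilon)$ full products,
$O(mn\sqrt{\log n}/\varepsilon)$ arithmetic operations in total, and
$O(mn)$ storage.
\end{theorem}
\begin{proof}
The NWP state changes only through \eqref{eq:nwp}, so $K\leq L$ by
Theorem~\ref{thm:nwp}. Regard $K$ and $N$ as running counts. At the start
of every cycle,
\begin{equation}\label{eq:invariant}
 N+1\leq\frac1{\norm p}+K.
\end{equation}
This holds initially because $\norm p\leq1$. A cycle that does not halt
adds $B$ to the left side. It decreases neither term on the right, and by
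Step~3 it adds at least $B$ to one of them.

A cycle starts only when $\norm p>\varepsilon$, and then
\eqref{eq:invariant} gives $N<1/\varepsilon+K-1$. As $K\leq L$, there are
finitely many cycles, and the last adds at most $B$ to $N$. No cycle has
more scans than STA steps. By Lemma~\ref{lem:wmc}, the whole run therefore
takes at most $2N$ affine solves, $O(N+K+1)$ full products,
$O((N+K+1)mn)$ operations and $O(mn)$ storage. For fixed $B$ and
$n\geq2$, we have $N+K+1=O(\sqrt{\log n}/\varepsilon)$.
\end{proof}

\section{Conclusions and comparison of the proofs}
\label{sec:conclusions}
Theorem~\ref{thm:hybrid} is \cite[Theorem~6.2]{Kalantari2026} with the
additive term $2B$ lowered to $B-1$. Table~\ref{tab:proofs} lists what
each proof uses for each task.

\begin{table}[htbp]
\centering\small
\caption{Ingredients of the two proofs. Both use the variance bound for
$F$, the same NWP potential, and the same count of insertions and
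deletions.}
\label{tab:proofs}
\begin{tabular}{p{0.15\textwidth}p{0.44\textwidth}p{0.31\textwidth}}
\toprule
Task & Proof in \cite{Kalantari2026} & Present proof\\
\midrule
NWP bound &
Lipschitz gradient, quadratic upper bound, and cocoercivity derived by
minimizing a tilted function &
One Taylor bound, used in \eqref{eq:one}--\eqref{eq:three}\\
\addlinespace
Affine solves &
Lifting to $\mathbb{R}^{m+1}$, an equivalent constrained least-squares
problem, two triangular systems &
Reading off constant terms\\
\addlinespace
Active-set changes &
QR insertion and deletion algorithms, taken as known &
Formulas \eqref{eq:insert} and \eqref{eq:delete}, verified in full\\
\addlinespace
Step count &
Separate charges for good, other, terminal and incomplete blocks &
The invariant \eqref{eq:invariant}\\
\bottomrule
\end{tabular}
\end{table}

The proof also shows that one of the two weighted pivots can be dropped.
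Inequalities \eqref{eq:two} and \eqref{eq:three} hold for an arbitrary
vector $b$, and for $b=q$ inequality \eqref{eq:one} reads $0\leq0$.
Theorems~\ref{thm:nwp} and~\ref{thm:hybrid} thus remain true when the
first two formulas of \eqref{eq:nwp} are replaced by
\[
 r_{k+1}=r_k+b(z_k+r_k),\qquad z_{k+1}=z_k+r_{k+1}.
\]
This is Nesterov's accelerated gradient iteration \cite{Nesterov1983} for
$F$ with momentum coefficient one; compare the energy estimate in
\cite{Jin2018}. Since $V^Tz_{k+1}=V^Tz_k+V^Tr_{k+1}$, it needs two full
products per update instead of four, separation test included.

\end{document}
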